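# Conservation Laws Decide the Stabilizability of Large Groups of Homogeneous Agents Under Structured Static Coupling

Claude

*Autonomous unpublished manuscript*

*Abstract*—Identical linear agents, coupled through static gains from a prescribed subspace, can sometimes be stabilized as a group although no single agent can. We determine exactly when a group can be stabilized, for every agent model and every subspace, provided that any two agents may communicate and the number of agents is free. The criterion is the same if the weighted sum of the inputs must vanish and only the relative motion is to be stabilized. Apart from fixed modes and poles that always occur together, the only obstructions are conserved sums of harmonic functions. These functions form a finite-dimensional space, and the criterion is a convex condition on it. Under two nondegeneracy assumptions it reduces to the sign of a trace. We also show that a known reduction of $H^2$ coordination to a single-agent problem does not hold for arbitrary subspaces.

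## I. INTRODUCTION

Networks of identical subsystems are usually designed through a problem of the size of one agent. One picks a graph matrix and a local gain, couples the agents by their Kronecker product, and triangularizes the graph matrix [1]. This is scalable, but it is not clear what it gives away. The question matters most when information is so limited that the single-agent problem is itself hard, as with static output feedback or decentralized gains. Stabilization by a gain from a given subspace is NP-hard [2]. The classical pole placement theorems [3], [4] concern generic plants, and a collection of identical copies is far from generic.

It is known that a group can outperform its members. Hara, Kanno, and Tanaka [5] reduced cooperative stabilization by a single gain to stabilization by a complex gain, and found an agent that can be stabilized only in a group. Xia and Scardovi [6] showed that output-feedback stabilizability is not necessary for synchronizability. In these works the network enters through one matrix. When two or more gains are free, each may have its own coupling matrix, and these matrices need not commute. We are not aware of a published characterization of what can then be achieved.

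We take up this question in the setting of Madjidian, Mirkin, and Rantzer [7], which extends [8]. There the weighted sum of the inputs must vanish, and the inter-agent blocks of the controller lie in a subspace $\mathcal K_c$. A change of coordinates separates the center of mass of the $\nu$ agents from $\nu-1$ copies of one agent, which are then optimized one at a time. The last step is valid for the delayed and sampled-data subspaces solved in [7], which are quadratically invariant [9]. For other subspaces, coupling the copies can help a great deal.

In this paper we characterize the pole regions that a group of unrestricted size can attain, for an arbitrary subspace of static gains (Section II). In Section III we show that the poles move in clusters parametrized by an algebraic curve. The clusters satisfy finitely many independent conservation laws, of which a fixed sum of poles is the simplest example. Our main result is that *in a large group nothing else restricts them*. This gives a necessary and sufficient condition for stabilizability, which plays the role for static coupling that fixed modes [10] play for dynamic decentralized control. Section IV makes the condition explicit in two cases. Examples follow in Section V, and Section VI lists what remains open.

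The proofs use an irreducibility theorem of Helton, Klep, and Volčič [11], the invariant theory of matrix tuples as presented in [12], and generalized Jacobians [13]. For one input and two gains, the assignable characteristic polynomials can also be obtained from determinantal representations of plane curves [14]. The idea of recovering a differential from a relation among moving points comes from the converse of Abel's theorem [15]. The recent preprint [16] studies the dimension of the image of a noncommutative rational function on large matrices, and the constraints that persist at all sizes. Proposition 3.6 below is a statement of that type for closed-loop spectra.

*Notation:* The transpose of $M$ is $M'$, and $\otimes$ is the Kronecker product. "Generic" means outside a proper algebraic subset. A compact Riemann surface may have several components. An effective divisor is a finite set of points with multiplicities, and sums over it count multiplicities. The zeros minus the poles of a function $f$ are denoted by $\operatorname{div}f$. We write $\operatorname{Res}_D$ for the sum of the residues at the distinct points of $D$.

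## II. PROBLEM FORMULATION

Consider $\nu\ge2$ agents

$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\ u_i\in\mathbb R^m, \tag{1}$$

under the static control law

$$u_i=\sum_jK_{ij}x_j,\qquad K_{ij}\in\mathcal K_c\ \text{ for } i\ne j, \tag{2}$$

where $\mathcal K_c\subset\mathbb R^{m\times n}$ is a subspace with basis $E_1,\dots,E_g$. As in [7], we require

$$\sum_i\mu_iu_i\equiv0 \tag{3}$$

for all initial states, where $\mu'\mu=1$ and every $\mu_i\ne0$.

The following reduction is from [7]. By (3), $K_{jj}=-\sum_{i\neq j}(\mu_i/\mu_j)K_{ij}$, so all blocks of $K$ lie in $\mathcal K_c$. Let $U$ be the Householder reflection that maps $\mu$ to the first basis vector. Then $\tilde K=(U\otimes I)K(U\otimes I)$ has a zero first block row, and its other blocks are arbitrary elements of $\mathcal K_c$. The closed-loop poles are therefore the eigenvalues of $A$, which belong to the center of mass $\bar x=\sum_i\mu_ix_i$, and those of

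$$A_X:=I_k\otimes A+\sum_{a=1}^gX_a\otimes BE_a. \tag{4}$$

Here $k=\nu-1$, and $X=(X_1,\dots,X_g)$ is an arbitrary tuple of real $k\times k$ matrices. We call $k$ the *size* of $X$ and the eigenvalues of $A_X$ the *relative poles*. The first block column of $\tilde K$ does not affect them, and we set it to zero. All deviations $x_i-\mu_i\bar x$ then decay iff $A_X$ is Hurwitz. For equal weights this is synchronization by diffusive coupling.

Let $\mathbb S\subset\mathbb C$ be open and symmetric about the real axis. We call $\mathbb S$ *attainable* if, for some $\nu$, a control law satisfying (2) and (3) puts all relative poles in $\mathbb S$. The problem is to determine which regions are attainable.

We may allow complex tuples. Replacing each complex entry by its real $2\times2$ representation doubles the size and adds the conjugates to the spectrum. We write $\chi_X(s)=\det(sI-A_X)$ and $\chi(s)=\det(sI-A)$. The set of eigenvalues common to all $A_X$ is denoted by $\Lambda_0$.

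To see that noncommuting tuples matter, take $y^{(4)}=u$ with feedback from $y$, $\dot y$, and $y^{(3)}$. For a single gain, even a complex one, the second derivative of the characteristic polynomial vanishes at the origin. The Gauss–Lucas theorem then rules out stability. Commuting tuples fail as well, since they can be triangularized simultaneously. Yet three agents suffice, because

$$\det\begin{bmatrix}s^4+4s^3+58s+1&-12s^3+144s-48\\ s^3-s&s^4+4s^3-2s+1\end{bmatrix}=(s+1)^8 .$$

*Remark 2.1:* If (3) is dropped and all blocks of $K$ lie in $\mathcal K_c$, then (4) with $k=\nu$ is the whole closed loop. The results therefore also decide stabilizability of the entire group. Fixed local filters can be absorbed in $A$. Sampled exchange with a zero-order hold is covered by discretizing (1) and taking the unit disc for $\mathbb S$. ▽

## III. ABSTRACT SOLUTION

No assumptions are made on $A$, $B$, or $\mathcal K_c$ in this section. We must first allow for poles that can only occur together. With one input and one gain, for example, one point of the root locus determines all the others.

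For an integer $b$, let $\mathcal X_N$ be the space of complex tuples of size $bN$. Elements of $\mathcal X_1$ are called *blocks*, and $X\in\mathcal X_N$ is viewed as an $N\times N$ array of blocks. It is an *arrow of width $N_0$* if its nonzero blocks lie on the diagonal or in the first $N_0$ rows or columns.

*Lemma 3.1:* There exist an integer $b\geq1$, a compact Riemann surface $\mathcal C$, an effective divisor $D_\infty$, finite sets $\Lambda(t)\subset\mathbb C\cup\{\infty\}$ for $t\in\mathcal C$, and meromorphic functions $F_X$ for $X\in\bigcup_N\mathcal X_N$, none identically zero on a component, with the following properties.

$\mathcal P_1$: Near all but finitely many points of $\mathcal C$ there are holomorphic matrices $T_a(t)$ such that $F_X=\det(I-\sum_aX_a\otimes T_a)$ for all $X$.

$\mathcal P_2$: For $t$ outside a finite set, the polynomials $\xi\mapsto F_\xi(t)$ on $\mathcal X_1$ are irreducible and pairwise distinct.

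$\mathcal P_3$: The divisor $D(X):=\operatorname{div}F_X+ND_\infty$ is effective for $X\in\mathcal X_N$, and no point lies in $D(\xi)$ for all blocks $\xi$.

$\mathcal P_4$: The set $\mathcal O:=\{t:\Lambda(t)\subset\mathbb S\}$ is open for every open $\mathbb S$, and

$$\operatorname{spec}A_X=\Lambda_0\cup\bigcup_{t\in D(X)}\Lambda(t). \tag{5}$$

▽

Fix any data with these properties. In the simplest case $\mathcal C$ is the extended $s$-plane, $\Lambda(t)=\{t\}$, and $D(X)$ is the list of relative poles. If $\mathcal C$ is empty, all poles are fixed and there is nothing to prove.

Let $q_j$ be the degree of $D_\infty$ on the $j$th component of $\mathcal C$, and let $q=\sum_jq_j$. By $\mathcal P_2$ and $\mathcal P_3$, each $q_j$ is positive. Let $\mathcal D_N$ be the projective manifold of effective divisors with degrees $Nq_j$ on the components. It has dimension $Nq$, and $X\mapsto D(X)$ is a regular map from $\mathcal X_N$ to $\mathcal D_N$.

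A meromorphic differential $\omega$ on $\mathcal C$ is called a *law* if, for every $N$, the sum

$$\sum_{t\in D(X)}\int^t\omega \tag{6}$$

is locally constant on the set of $X\in\mathcal X_N$ for which $D(X)$ avoids the poles of $\omega$. This set is Zariski open, hence connected. Let $\Omega$ be the space of laws and $\Pi$ the set of their poles.

*Theorem 3.2:* The space $\Omega$ is finite dimensional. Fix a block $\xi_0$ such that $D_0:=D(\xi_0)$ avoids $\Pi$. Say that $D\in\mathcal D_N$ *obeys the laws* if there is a system of paths $\gamma$ in $\mathcal C\setminus\Pi$ with

$$\partial\gamma=D-ND_0\qquad\text{and}\qquad\int_\gamma\omega=0\quad\text{for all }\omega\in\Omega .$$

Every $D(X)$ that avoids $\Pi$ obeys the laws. Conversely, there is an $N_0$ such that, for all sufficiently large $N$, every $D\in\mathcal D_N$ that obeys the laws is a limit of divisors $D(X)$ of arrows of width $N_0$. ▽

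Let $\mathcal H$ be the space of real functions $h$ on $\mathcal C\setminus\Pi$ with $\mathrm dh=\operatorname{Re}\omega$ for some $\omega\in\Omega$. It is a finite-dimensional space of harmonic functions, and it contains the locally constant ones. Whenever $D(X)$ avoids $\Pi$,

$$\sum_{t\in D(X)}h(t)=N\ell(h),\qquad\text{where }\ \ell(h):=\sum_{t\in D_0}h(t). \tag{7}$$

The main result of the paper is the following.

*Theorem 3.3:* The region $\mathbb S$ is attainable if and only if $\Lambda_0\subset\mathbb S$ and

$$\ell(h)>0\ \text{ for every nonzero }h\in\mathcal H\text{ that is nonnegative on }\mathcal O\setminus\Pi. \tag{8}$$

In that case $\mathbb S$ is attained with $\nu=2bN+1$ agents for every sufficiently large $N$. The gain $K$ can be chosen as the sum of a block-diagonal matrix, coupling at most $2b$ agents at a time, and a matrix whose rank is bounded independently of $\nu$. ▽

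Attainability is defined by infinitely many nonconvex problems, one for each $\nu$. Theorem 3.3 replaces them by the positivity of one linear functional on a finite-dimensional convex cone. It also shows that a form of the diagonal-plus-low-rank structure of [7], [8] survives.

### A. Proof of Lemma 3.1

Let $T_a=(sI-A)^{-1}BE_a$. Over the algebraic closure of $\mathbb C(s)$, Burnside's theorem gives a common block-triangular form of these matrices in which each diagonal tuple is zero or generates a full matrix algebra. Let $T^{(1)},\dots,T^{(l)}$ be the tuples of the second kind. If $l=0$, take $\mathcal C$ empty.

Otherwise, the entries of these tuples are meromorphic on a connected compact Riemann surface $\Sigma$ that covers the $s$-sphere. For $X$ of size $k$,

$$\chi_X=\chi^k\prod_{i=1}^lF_X^{(i)},\qquad F_X^{(i)}:=\det\Big(I-\sum_aX_a\otimes T_a^{(i)}\Big). \tag{9}$$

Wherever $s=\infty$ we have $F_X^{(i)}=1$, because the eigenvalues of $\sum_aX_a\otimes T_a$ tend to zero there.

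The choice of $b$ rests on two known facts.

1) If a tuple $T$ generates a full matrix algebra over an algebraically closed field of characteristic zero, then $\det(I-\sum_aX_a\otimes T_a)$ is an irreducible polynomial in the entries of $X$ for all sufficiently large sizes [11, Thm. 3.4].

2) The ring of $SL_n\times SL_n$-invariant polynomials in $n\times n$ matrices $M_0,\dots,M_g$ is finitely generated. Only degrees $kn$ occur, and the part of degree $kn$ is spanned by the functions $\det(\sum_{a=0}^gX_a\otimes M_a)$ with $X_a$ of size $k$ [12, Sec. 1 and Cor. 5.2].

In 2) we may take $X_0=I$, since invertible matrices are dense. By finite generation, if $b$ is sufficiently divisible, every invariant of degree $Nbn$ is a form of degree $N$ in the invariants of degree $bn$. Fix such a $b$, large enough for 1) to apply to every $T^{(i)}$. Substitute $M_0=I$ and $M_a=-T_a^{(i)}$, padded with zeros. We find that, for $X\in\mathcal X_N$, the function $F_X^{(i)}$ is a form of degree $N$ in finitely many $F_\xi^{(i)}$ with $\xi\in\mathcal X_1$. The form does not depend on $i$.

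For each $i$, assign to $\sigma\in\Sigma$ the polynomial $\xi\mapsto F_\xi^{(i)}(\sigma)$. By 1) and the Bertini–Noether theorem, this polynomial is irreducible for all but finitely many $\sigma$. It equals $1$ where $s=\infty$, so it traces out a curve. Let $\mathcal C$ be the normalization of the projective closure of the union of these $l$ curves, and let $\tau_i:\Sigma\to\mathcal C$ be the induced maps.

The forms above define meromorphic functions $F_X$ on $\mathcal C$ with $F_X\circ\tau_i=F_X^{(i)}$. Property $\mathcal P_2$ holds by construction, and $\mathcal P_1$ follows by inverting $\tau_i$ locally. Let $D_\infty$ be the least effective divisor that bounds the poles of all $F_\xi$. Then $ND_\infty$ bounds the poles of $F_X$. Together with the minimality of $D_\infty$ and $F_0=1$, this gives $\mathcal P_3$.

Put $\Lambda(t)=\bigcup_is(\tau_i^{-1}(t))$. The complement of $\mathcal O$ is a finite union of images of compact sets, so $\mathcal O$ is open. By (9), on $\Sigma$,

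$$\operatorname{div}\chi_X=N\Delta+\sum_i\tau_i^*D(X),\qquad \Delta:=b\operatorname{div}\chi-\sum_i\tau_i^*D_\infty .$$

For generic $X$ the sum does not contain a given point. Hence, at points with finite $s$, the divisor $\Delta$ is nonnegative, and it is positive exactly over $\Lambda_0$. If $\infty\in\Lambda(t)$, then $F_X(t)=1$ for all $X$, so $t\notin D(X)$. This proves (5). ■

### B. Counting the laws

The aim of this subsection is to show that, for large $N$, the laws account for the entire rank deficiency of the map $X\mapsto D(X)$.

Let $X$ move with velocity $Z$. Using the matrices of $\mathcal P_1$, write $\hat X=\sum_aX_a\otimes T_a$ and $R_X=(I-\hat X)^{-1}$. The function

$$f:=-\dot F_X/F_X=\operatorname{tr}(R_X\hat Z) \tag{10}$$

is meromorphic on $\mathcal C$, with poles bounded by $D(X)$. At a simple point of $D(X)$, its residue in a local coordinate is the velocity of that point. More generally, by the argument principle, the derivative of (6) equals $\operatorname{Res}_{D(X)}(f\omega)$.

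Suppose that $X$ has the blocks $\xi_1,\dots,\xi_r$ on the diagonal, $\eta_1,\dots,\eta_{r-1}$ just above it, and zeros elsewhere. Let $Z$ have the single block $\eta_r$ in position $(r,1)$. Then (10) is the *cycle function*

$$\operatorname{tr}(R_{\xi_1}\hat\eta_1R_{\xi_2}\hat\eta_2\cdots R_{\xi_r}\hat\eta_r). \tag{11}$$

*Lemma 3.4:* Let $D(\xi)$ avoid the poles of $\omega$. Then $\omega$ is a law iff $\operatorname{Res}_{D(\xi)}(f\omega)=0$ for every cycle function $f$ with $\xi_1=\dots=\xi_r=\xi$.

*Proof:* Necessity follows from the formula for the derivative of (6). For sufficiency, surround the points of $D(\xi)$ by small circles. Put $X_0=\xi\oplus\dots\oplus\xi$ and $X=X_0+Y$ with $Y$ small, so that $D(X)$ lies inside the circles. On the circles, (10) is the uniformly convergent series

$$\sum_{r\ge0}\operatorname{tr}\big((R_{X_0}\hat Y)^rR_{X_0}\hat Z\big),$$

whose terms are finite sums of the given cycle functions. Termwise integration shows that the differential of (6) vanishes near $X_0$. By analytic continuation it vanishes wherever it is defined. ■

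Fix a generic block $\eta$, and let $\partial_\eta$ denote differentiation with respect to $\xi$ in this direction. Choose a finite set $\mathcal E\supset D_\infty$ outside which $\mathcal P_1$ and $\mathcal P_2$ apply, the degree of $F_\xi(t)$ in $\xi$ is locally constant, and neither $\partial_tF_\xi(t)$ nor $\partial_\eta F_\xi(t)$ is the zero polynomial. For $t\notin\mathcal E$, the sets

$$\mathcal Z_t:=\{\xi:F_\xi(t)=0\}$$

are distinct irreducible hypersurfaces.

Neither derivative is divisible by $F_\xi(t)$. The derivative in $\eta$ has lower degree. The derivative in $t$ has no higher degree and has zero constant term, whereas $F_0(t)=1$. So neither vanishes identically on $\mathcal Z_t$.

Call a block $\xi$ *good* if $D(\xi)$ avoids $\mathcal E$ and both derivatives are nonzero at every $t\in D(\xi)$. Then $D(\xi)$ consists of $q$ distinct points. The other blocks form an algebraic set, which lies in finitely many hypersurfaces and a one-parameter family of sets of codimension at least two. Generic blocks are therefore good.

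The effect of linking two blocks is described by $c_{\xi,\zeta}:=\operatorname{tr}(R_\xi\hat\eta R_\zeta\hat\eta)=c_{\zeta,\xi}$.

*Lemma 3.5:* Let $\xi$ be good.

(i) If $t\in D(\xi)$ and $\zeta$ is generic in $\mathcal Z_t$, then $\zeta$ is good, $D(\xi)\cap D(\zeta)=\{t\}$, and $c_{\xi,\zeta}$ has a double pole at $t$.

(ii) Let $\zeta$ range over any dense open set of blocks with $D(\zeta)\cap D(\xi)=\emptyset$. Then the vectors of residues of $c_{\xi,\zeta}$ on $D(\xi)$ span $\mathbb C^q$.

*Proof:* The first two claims in (i) hold because $\mathcal Z_t$ is irreducible, contains the good block $\xi$, and differs from the hypersurfaces of the other points of $D(\xi)$. For the third, write

$$c_{\xi,\zeta}=\frac{\operatorname{tr}\big(\operatorname{adj}(I-\hat\xi)\,\hat\eta\,\operatorname{adj}(I-\hat\zeta)\,\hat\eta\big)}{F_\xi F_\zeta}.$$

At $t$, the numerator is a polynomial in $\zeta$. The adjugate of a singular matrix has rank at most one, so at $\zeta=\xi$ the numerator equals $(\partial_\eta F_\xi(t))^2\neq0$. It is therefore nonzero for generic $\zeta\in\mathcal Z_t$.

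For (ii), let $\tilde\zeta$ tend to such a $\zeta$ within the dense set, and let $\tilde t\to t$ be the corresponding point of $D(\tilde\zeta)$. In a local coordinate $z$,

$$c_{\xi,\tilde\zeta}(z)=\frac{\rho(z,\tilde\zeta)}{(z-t)(z-\tilde t)},\qquad \rho\text{ holomorphic},\quad\rho(t,\zeta)\ne0. \tag{12}$$

The residues at $t$ and $\tilde t$ blow up, while all others stay bounded. After normalization, the residue vector on $D(\xi)$ tends to the coordinate vector of $t$. Since $t\in D(\xi)$ was arbitrary, (ii) follows. ■

*Proposition 3.6:* The space $\Omega$ is finite dimensional. There is an $N_0$ such that, for every $N\ge N_0$, the restriction of $X\mapsto D(X)$ to arrows of width $N_0$ has rank at least $Nq-\dim\Omega$ at some point.

*Proof:* Call $X$ *regular* if the points of $D(X)$ are distinct. For such $X$, let $\mathcal N(X)$ be the space of collections $\varphi=(\varphi_t)_{t\in D(X)}$ of cotangent vectors such that

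$$\langle\varphi,f\rangle:=\sum_t\operatorname{Res}_t(f\varphi_t)=0$$

for all functions (10). This is the annihilator of the image of the differential of $D$ at $X$. Let $\delta_N$ be its least dimension over regular $X\in\mathcal X_N$, which is also its generic dimension.

*Step 1: $\delta_N$ is nonincreasing for $N\ge q$.* Take a regular $X\in\mathcal X_N$, to be called the hub, and let $Y$ be the column of $N$ copies of $\eta$. For a block $\xi$, define

$$\mathcal V(\xi):=\{\operatorname{tr}(R_X\hat YR_\xi\hat Z):Z\text{ a row of }N\text{ blocks}\}.$$

These functions have poles only in $D(X)$ and $D(\xi)$. Let $\mathcal U$ be the Zariski open set of good $\xi$ such that $D(\xi)\cap D(X)=\emptyset$ and $\mathcal V(\xi)$ realizes all residue vectors on $D(\xi)$. We claim that the hub can be chosen so that:

(a) $\mathcal U$ is nonempty;

(b) the spaces $\mathcal V(\xi)$, $\xi\in\mathcal U$, together span all residue vectors on $D(X)$;

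(c) $\dim\mathcal N(X)=\delta_N$.

First let $X=\zeta_1\oplus\dots\oplus\zeta_N$, with good blocks whose divisors are disjoint. Then $\mathcal V(\xi)$ contains every $c_{\xi,\zeta_i}$. Since $N\ge q$, Lemma 3.5(ii) lets us choose the $\zeta_i$ successively so that a given good $\xi$ lies in $\mathcal U$. The same lemma, applied to each $\zeta_i$, gives (b). Both properties persist under small perturbations of $X$, and a generic perturbation gives (c).

Now take $\xi_1,\dots,\xi_r\in\mathcal U$ with disjoint divisors and form

$$W=\begin{bmatrix}X&Y&\cdots&Y\\ &\xi_1&&\\ &&\ddots&\\ &&&\xi_r\end{bmatrix}.$$

This tuple is regular, with $D(W)=D(X)+\sum_jD(\xi_j)$. Moving the hub shows that every element of $\mathcal N(W)$ restricts to an element of $\mathcal N(X)$. Moving the blocks below the hub in the row of $\xi_j$ produces the functions $\mathcal V(\xi_j)$. So if the restriction is zero, the part on each $D(\xi_j)$ is zero too. The restriction is thus injective, and $\delta_{N+r}\le\delta_N$.

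Fix $N_0\ge q$ beyond which $\delta_N$ has a constant value $\delta$, and fix a hub in $\mathcal X_{N_0}$. The argument just given used only directions within the arrows of width $N_0$. The rank along these arrows at $W$ is therefore at least $(N_0+r)q-\delta$. It remains to prove that $\delta=\dim\Omega$.

*Step 2: relations for the cycle functions.* Since $\dim\mathcal N(W)\ge\delta$, the restriction is now bijective. Take $\varphi\in\mathcal N(X)$. The case $r=1$ gives, for each $\xi\in\mathcal U$, a unique collection $\varphi^\xi$ on $D(\xi)$ such that $(\varphi,\varphi^\xi)$ annihilates $\mathcal V(\xi)$. For general $r$, the extension of $\varphi$ to $\mathcal N(W)$ must be $(\varphi,\varphi^{\xi_1},\dots,\varphi^{\xi_r})$.

The rank of $D$ is maximal at $W$, hence constant nearby. By the constant rank theorem, $D$ maps a neighborhood of $W$ submersively onto a submanifold. In particular, the differential has the same image at all nearby points of the fiber through $W$.

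Insert small blocks $\eta_1,\dots,\eta_{r-1}$ above the diagonal, between consecutive $\xi_j$. The tuple remains triangular, so it stays in that fiber. The extension of $\varphi$ therefore annihilates the function (11), which has no poles on $D(X)$. By multilinearity the $\eta_j$ need not be small. Thus

$$\sum_{j=1}^r\langle\varphi^{\xi_j},f\rangle=0\quad\text{for every cycle function } f \text{ of }\xi_1,\dots,\xi_r. \tag{13}$$

*Step 3: $\varphi^\xi_t$ depends only on $t$.* As the unique solution of a linear system with algebraic coefficients, $\varphi_t^\xi$ is a holomorphic algebraic function of the pair $(\xi,t)$, where $\xi\in\mathcal U$ and $t\in D(\xi)$.

Fix such a pair. A generic $\zeta\in\mathcal Z_t$ lies in $\mathcal U$ and satisfies Lemma 3.5(i). Apply (13) to the function (12), multiply by $t-\tilde t$, and let $\tilde\zeta\to\zeta$. The bounded terms disappear, leaving

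$$\rho(t,\zeta)\,(\varphi_t^\xi-\varphi_t^\zeta)=0 .$$

Any two blocks in $\mathcal U\cap\mathcal Z_t$ can be compared with the same $\zeta$, so $\omega_t:=\varphi_t^\xi$ is well defined.

The complement of $\mathcal U$ contains only finitely many of the hypersurfaces $\mathcal Z_t$, so $\omega$ is defined outside a finite set. It is holomorphic there, because moving $\xi$ in the direction $\eta$ moves $t$ with nonzero speed. Its graph is the image of an algebraic variety under a regular map. Being algebraic and single valued, $\omega$ is a meromorphic differential on $\mathcal C$.

*Step 4: the count.* Write (13) as a contour integral of $f\omega$, and let all $\xi_j$ tend to one $\xi\in\mathcal U$. Lemma 3.4 shows that $\omega$ is a law. If $\omega=0$, then $\varphi$ annihilates every $\mathcal V(\xi)$ with $\xi\in\mathcal U$, so $\varphi=0$ by (b). The linear map $\varphi\mapsto\omega$ is injective, and $\dim\Omega\ge\delta$.

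Conversely, take a finite-dimensional subspace of $\Omega$. For generic $X\in\mathcal X_N$, evaluation on $D(X)$ maps it into $\mathcal N(X)$. For large $N$ this map is injective, because on a component where one of these differentials is nonzero it has a bounded number of zeros. Hence $\dim\Omega\le\delta$. ■

### C. Proof of Theorem 3.2

If $D(X)$ avoids $\Pi$, join $\xi_0\oplus\dots\oplus\xi_0$ to $X$ through tuples with the same property. The points of the divisor trace out paths $\gamma$ along which every law integrates to zero. So $D(X)$ obeys the laws.

For the converse, let $\mathfrak m$ be the least effective divisor that bounds the poles of all laws. Let $\mathcal W\supset\Omega$ be the space of all differentials with poles bounded by $\mathfrak m$. We use the following classical facts [13, Ch. V], applied to each component of $\mathcal C$.

The generalized Jacobian $J=\mathcal W^*/H_1(\mathcal C\setminus\Pi,\mathbb Z)$ is a connected abelian Lie group. The Abel–Jacobi map

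$$\Phi_N(D):=\int_{ND_0}^D\ \in J$$

is defined on the divisors in $\mathcal D_N$ that avoid $\Pi$, and for large $N$ it is surjective. By Abel's theorem its fibers are products of affine and projective spaces, hence connected. For large $N$ it is also a submersion, since no nonzero element of $\mathcal W$ can vanish on $D$.

Let $J_0$ be the image in $J$ of the annihilator $\Omega^\perp\subset\mathcal W^*$. Then $D$ obeys the laws iff $\Phi_N(D)\in J_0$. The set

$$\mathcal M:=\{(D,v):v\in\Omega^\perp,\ \Phi_N(D)=[v]\}$$

is a complex manifold of dimension $Nq-\dim\Omega$. It is connected, because its projection onto $\Omega^\perp$ is open and surjective with connected fibers.

By the first paragraph, $X\mapsto D(X)$ lifts locally to $\mathcal M$. By Proposition 3.6, the lift has full rank along the arrows at a generic arrow, so the arrows cover an open subset of $\mathcal M$. Let $V\subset\mathcal D_N$ be the Zariski closure of the set of their divisors. The preimage of $V$ in $\mathcal M$ is an analytic subset with nonempty interior, and hence equals $\mathcal M$.

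Thus every divisor that obeys the laws lies in $V$. The divisors of arrows form a constructible set, which is dense in $V$ in the ordinary topology. ■

### D. Proof of Theorem 3.3

*Necessity.* Suppose that $\operatorname{spec}A_X\subset\mathbb S$. Then $\Lambda_0\subset\mathbb S$. Take $b$ copies of $X$ and perturb the result so that its divisor avoids $\Pi$. By (5), this divisor lies in $\mathcal O$.

Let $h\in\mathcal H$ be nonnegative on $\mathcal O\setminus\Pi$, with $\ell(h)\le0$. By (7), $h$ vanishes at every point of the divisor. It therefore has a local minimum equal to zero on each component of $\mathcal C\setminus\Pi$. The minimum principle gives $h=0$, which proves (8).

*Sufficiency.* Every component of $\mathcal C$ meets $\mathcal O$. Otherwise the function equal to $-1$ on that component and to $0$ elsewhere would violate (8). Hence the sets

$$\mathcal G_N:=\{\Phi_N(D):D\in\mathcal D_N,\ D\subset\mathcal O\setminus\Pi\}+J_0$$

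are nonempty. They satisfy $\mathcal G_N+\mathcal G_M\subset\mathcal G_{N+M}$, and they are open for all $N$ from some $N_1$ on. So $\mathcal G=\bigcup_{N\ge N_1}\mathcal G_N$ is an open semigroup.

Write $J\cong\mathbb R^p\times\mathbb T$, with $\mathbb T$ a compact torus, and let $\pi$ be the projection onto $\mathbb R^p$. The positive linear combinations of points of $\pi(\mathcal G)$ form an open convex cone. We claim that it contains the origin.

If it does not, separation gives a continuous homomorphism $\psi:J\to\mathbb R$ that is positive on $\mathcal G$. Since $\mathcal G+J_0=\mathcal G$, it vanishes on $J_0$. Its lift to $\mathcal W^*$ has the form $v\mapsto\operatorname{Re}v(\omega)$ for a nonzero $\omega\in\mathcal W$. The lift vanishes on $\Omega^\perp$, so $\omega\in\Omega$. It also vanishes on all cycles, so $\operatorname{Re}\omega=\mathrm dh$ for some $h\in\mathcal H$.

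Apply $\psi>0$ to the divisor $N_1\sum_jq_jt_j$, where $t_j$ is any point of $\mathcal O\setminus\Pi$ on the $j$th component. This gives

$$\sum_jq_jh(t_j)>\ell(h).$$

In particular, $h$ is bounded below on $\mathcal O\setminus\Pi$. Subtract from $h$, on each component, its infimum over that set. The resulting function is nonzero, is nonnegative on $\mathcal O\setminus\Pi$, and has $\ell\le0$. This contradicts (8) and proves the claim.

So $\sum_ic_i\pi(v_i)=0$ for some $v_i\in\mathcal G$ and $c_i>0$. Since $\mathcal G$ is open, we can make the $c_i$ rational by moving $v_1$ slightly. After clearing denominators, we see that $\mathcal G$ meets $\mathbb T$. Points of finite order are dense in $\mathbb T$, so $\mathcal G$ contains one of them, and hence contains $0$.

Thus $\mathcal G_M$ is a neighborhood of $0$ for some $M$. Since $J$ is connected, the increasing sets $\mathcal G_{rM}$ exhaust $J$. For large $r$ they contain the negative of a chosen element of each of $\mathcal G_1,\dots,\mathcal G_M$. It follows that $0\in\mathcal G_N$ for all large $N$.

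For such $N$, some divisor in $\mathcal O$ obeys the laws. Theorem 3.2 and (5) give an arrow $X$ with $\operatorname{spec}A_X\subset\mathbb S$. Its real form has size $2bN$. The corresponding $\tilde K$ differs from a block-diagonal matrix by a term of rank at most $2bN_0(m+n)$. Since $U-I$ has rank one, $K-\tilde K$ has rank at most $m+n$. ■

## IV. PARTICULAR CASES OF GAIN STRUCTURES

### A. Structures in which no pole forces another

Let $p_s(K)=\det(sI-A-BK)$, where $K$ ranges over the complex span of $\mathcal K_c$. The following assumptions involve only a single agent:

$\mathcal A_1$: $p_s$ is an irreducible polynomial for all but finitely many $s$;

$\mathcal A_2$: for every $s_0\in\mathbb C$ and every finite set not containing $s_0$, some such $K$ makes $s_0$ a simple eigenvalue of $A+BK$ and puts no eigenvalue in that set.

*Theorem 4.1:* Let $\mathcal A_{1,2}$ hold. Then the half-plane $\operatorname{Re}s<-\alpha$ is attainable iff

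$$\operatorname{tr}(A+BK)<-n\alpha\quad\text{for some }K\in\mathcal K_c .$$

In that case it is attained for every sufficiently large odd $\nu$. ▽

*Proof:* Properties $\mathcal P_{1\text{-}4}$ hold with $b=1$, $\mathcal C$ the $s$-sphere, $F_X=\chi_X/\chi^N$, $D_\infty$ the zeros of $\chi$, and $\Lambda(t)=\{t\}$. By $\mathcal A_2$, the set $\Lambda_0$ is empty.

Suppose that a law $\omega$ has a finite pole $s_0$. Choose a gain for which $s_0$ is a simple eigenvalue and no other pole of $\omega$ is an eigenvalue. Along a generic complex line through this gain, one eigenvalue is a nonconstant holomorphic function passing through $s_0$. Its contribution to the differential of (6) has a pole, whereas the total contribution of the others is holomorphic. This is impossible, so $\mathcal H$ consists of real parts of polynomials.

The real part of a polynomial of degree at least two takes negative values in every half-plane. The functions relevant to (8) are therefore

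$$h=c_0-c_1(\operatorname{Re}s+\alpha),\qquad c_0,c_1\ge0,$$

where $c_1>0$ is allowed iff $\mathrm ds$ is a law. By (4), this happens iff $\operatorname{tr}(BK)=0$ on $\mathcal K_c$. If it does not happen, both (8) and the trace condition hold. If it does, then $\ell(h)=c_0n-c_1(\operatorname{tr}A+n\alpha)$, and (8) reads $\operatorname{tr}A<-n\alpha$. ■

### B. Static output feedback

Let $\mathcal K_c$ consist of all gains $LC$ for a given output matrix $C$, and let $G=C(sI-A)^{-1}B\neq0$. By Lüroth's theorem, the entries of $G$ generate a field $\mathbb C(\theta)$ for a rational function $\theta(s)$, which we normalize by $\theta(\infty)=\infty$. Write $G=\hat G\circ\theta$.

We can take $b=1$, $\mathcal C$ the sphere, $\Lambda(t)=\theta^{-1}(t)$, and $F_X=\det(I-X(I\otimes\hat G))$, where $X$ is read as an array of output gains. The divisor $D_\infty$ consists of the poles of $\hat G$ with their McMillan multiplicities.

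Property $\mathcal P_1$ is then immediate. If $\hat G(t)$ is finite and nonzero, $\det(I-L\hat G(t))$ becomes a generic determinant after an affine change of variables, and is thus irreducible. Its linear part determines $\hat G(t)$, and $\hat G$ is injective outside a finite set. This gives $\mathcal P_2$. Property $\mathcal P_3$ holds because $D(X)$ is the closed-loop spectrum for a minimal realization of $\hat G$, which has no fixed modes. Finally, $\mathcal P_4$ follows as in §III-A with $\tau_1=\theta$. The set $\Lambda_0$ consists of the uncontrollable or unobservable modes.

For a gain $L_0$, put $G_0=\hat G(I-L_0\hat G)^{-1}$. The cycle functions $\operatorname{tr}(L_1G_0\cdots L_rG_0)$ span the polynomials without constant term in the entries of $G_0$. Choose $L_0$ so that $G_0$ is finite at the poles of $\omega$. By Lemma 3.4 and the residue theorem, $\omega$ is a law iff

$$\sum_{\text{poles }t\text{ of }\omega}\operatorname{Res}_t(f\omega)=0\quad\text{for every polynomial }f\text{ in the entries of }G_0. \tag{14}$$

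The laws therefore come from the singular points of the Hermann–Martin curve [17], which is traced out by the graph of $G(s)$. For a scalar $G$ there are no nonzero laws, and Theorem 3.3 reduces to the complex-gain condition of [5]. With one input and two outputs the curve is planar, and it typically has nodes.

*Corollary 4.2:* Let $(A,B,C)$ be minimal. Suppose that $s$ parametrizes the Hermann–Martin curve birationally, and that its only singularities are $r\ge1$ nodes, which identify pairs of finite points $a_j,b_j$. Let $\chi_0$ be any single-agent closed-loop characteristic polynomial that is nonzero at these points. Then $\mathbb S$ is attainable iff

$$\frac1n\Big(\log\Big|\frac{\chi_0(a_j)}{\chi_0(b_j)}\Big|\Big)_{j=1}^r\in\operatorname{int}\operatorname{conv}\Big\{\Big(\log\Big|\frac{a_j-s}{b_j-s}\Big|\Big)_{j=1}^r:\ s\in\mathbb S\setminus\Pi\Big\},$$

where $\Pi=\{a_1,b_1,\dots,a_r,b_r\}$.

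*Proof:* The polynomials in the entries of $G_0$ form the coordinate ring of an affine nodal curve. They are exactly the rational functions whose poles lie among the roots of $\chi_0$ and which satisfy $f(a_j)=f(b_j)$ for all $j$. By (14), the laws are spanned by the differentials $\mathrm d\log\frac{s-a_j}{s-b_j}$. Condition (8) then says that every nonzero affine function that is nonnegative on the displayed set is positive at the displayed point. This characterizes the interior of the convex hull. ■

## V. ILLUSTRATIVE EXAMPLES

### A. Position and velocity coupling

Let each agent obey $a(\mathrm d/\mathrm dt)y_i=u_i$, where $a$ is monic of degree $n\ge3$, and allow feedback only from positions $y_j$ and velocities $\dot y_j$. Here $p_s=a(s)-k_0-k_1s$, so $\mathcal A_1$ holds. For $\mathcal A_2$, take $k_0=a(s_0)-k_1s_0$ with generic $k_1$. No gain changes the trace.

By Theorem 4.1, *some group of such agents can be synchronized iff the sum of the roots of $a$ is negative*. This holds whatever the order and the number of unstable roots. The supremum of the attainable decay rates is $-\operatorname{tr}A/n$.

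The group may have to be large. Let $a=s^4+\epsilon s^3-s^2$ with $\epsilon>0$. Every tuple of size $k$ gives

$$\operatorname{tr}A_X=-k\epsilon,\qquad\operatorname{tr}A_X^2=k(\epsilon^2+2). \tag{15}$$

A Hurwitz matrix of size at least two satisfies $\operatorname{Re}\operatorname{tr}A_X^2<(\operatorname{Re}\operatorname{tr}A_X)^2$, so $k>1+2/\epsilon^2$ is necessary. The required number of agents therefore has no bound in terms of their order. Commuting tuples fail at every size, since complex tuples of size one do.

### B. A logarithmic obstruction

For real $\beta\neq0$, consider the polynomials $w$ of degree at most three with $w(1)=\beta w(2)$. Take a basis $\chi,n_1,n_2$ of this space, with $\chi$ a monic cubic and $n_1,n_2$ of lower degree. Let the agent be a minimal realization of $G=[\,n_1\ \ n_2\,]'/\chi$.

The curve of $G$ is a cubic with one node, at the pair $1,2$. On the open left half-plane, $|(1-s)/(2-s)|$ takes exactly the values in $(1/2,1)$. By Corollary 4.2, some group can be stabilized iff $1/8<|\beta|<1$.

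In this example $\chi_X(1)=\beta^{\nu-1}\chi_X(2)$. For negative $\beta$, real stabilizing gains thus require odd $\nu$. A congruence condition on $\nu$, as in Theorem 3.3, cannot be avoided in general.

### C. The $H^2$ problem

Add disturbances $B_ww_i$ and regulated outputs $z_i$ to (1). Theorem 3.1 of [7] gives the optimal cost under (3) as

$$\|T_{zw}\|_2^2=\gamma_0^2+(\nu-1)\gamma_\alpha^2, \tag{16}$$

where $\gamma_0$ is the open-loop $H^2$ norm of one agent and $\gamma_\alpha$ is its optimal norm over $\mathcal K_c$. The result is stated for any subspace, with $A$ Hurwitz, $B_w$ nonsingular, and a unique single-agent optimum. We show that these assumptions are not enough.

Take the agent of (15) with $\epsilon=1$. For a single gain, (15) shows that an upper bound on the real parts of the poles bounds the poles, and hence the gain. The spectral abscissa therefore attains its minimum $\sigma_*\geq0$ at some $K_*\in\mathcal K_c$. Replace $A$ by the Hurwitz matrix

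$$A+BK_*-(\sigma_*+\kappa)I,\qquad\kappa>0,$$

and take $B_w=I$ and $z_i=(x_i,u_i)$. Every single-agent gain leaves a pole with real part at least $-\kappa$, so $\gamma_\alpha^2\ge1/(2\kappa)$. An optimal gain $K_\alpha$ exists, because the stabilizing gains form a bounded set at whose boundary the cost diverges.

By §V-A, some fixed real tuple $X$ makes the original $A_X$ Hurwitz. After $I\otimes K_*$ is subtracted from its gain, the relative dynamics of the new agents are $A_X-(\sigma_*+\kappa)I$. The resulting cost is $\gamma_0^2+O(1)$ as $\kappa\to0$, whereas (16) is at least $\gamma_0^2+(\nu-1)/(2\kappa)$.

To enforce uniqueness, fix a small $\kappa$ and append a sufficiently small nonzero multiple of $u_i-K_\alpha x_i$ to $z_i$. This leaves $\gamma_\alpha$ unchanged, makes $K_\alpha$ the only optimum, and preserves the strict gap. So (16) fails for this subspace. The delayed and sampled-data solutions of [7] are not affected. Their constraints pass to the Youla parameter, in which the cost does separate.

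## VI. CONCLUDING REMARKS

We have characterized the open pole regions attainable by a sufficiently large group of identical agents, for an arbitrary subspace of static gains and unrestricted communication links. Once fixed modes and clusters are accounted for, either a large group attains the region, or a conserved harmonic function shows that no group does.

Several questions remain open. The results give no bound on the gains, on the robustness of the closed loop, or on the effort of computing the laws for a general subspace. They do not cover a prescribed communication graph or a prescribed number of agents. Since §V-A rules out a bound on the group size in terms of the order alone, a natural next step is to bound it in terms of the margin in (8).
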